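# A Short Exchange Proof of Joint Efficiency and Inter-airline Equity in Airport Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jacquillat and Vaze gave two conditions under which an airport can reschedule flights with minimum total displacement and, at the same time, lexicographically optimal inter-airline equity. In their setting, flights are equally valued, have no connections, and move by at most one period, and a feasible schedule exists. The first condition is that demand does not exceed capacity over any three consecutive periods. The second is that each airline holds a constant share of the requests throughout the day. Their proof under the second condition rests on seven lemmas about an auxiliary allocation problem. We replace it with a two-step argument that only swaps the displacements of two flights, and we also give a short proof under the first condition. In both cases we show that *every* equitable schedule is efficient. An example shows that the second condition no longer suffices when flights may move by two periods.

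*Keywords:* airport demand management, inter-airline equity, lexicographic optimization, exchange argument

## 1. Introduction

When airlines request more flights in a period than an airport can accept, some flights have to move. A coordinator would like to move few flights (*efficiency*) and to spread the moves fairly over the airlines (*equity*). This paper gives a short proof of a known theorem on when both goals can be met. We first review that theorem (Section 1.1) and the ideas on which we draw (Section 1.2), and then state our contributions (Section 1.3).

### 1.1. Efficiency and Equity in Airport Scheduling

Fair allocations are in general less efficient than the best possible ones (Bertsimas et al., 2011). Jacquillat and Vaze (2015, Propositions 1 and 2) identified two cases of airport scheduling in which there is no such loss. In the first, overloads are local. In the second, the airlines' schedules are proportional to one another.

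The second case is the harder one. Its proof relaxes the equity problem to that of dividing a given number of displacements among the airlines. An appendix of seven lemmas shows that optimal divisions can be nested as this number grows, and that they repeat with a period computed from a greatest common divisor. The resulting periodic sequence of airlines is then cut into blocks, one per time period, to select the flights that move.

We know of no other proof. Our numbering and comparisons refer to the 2015 working paper, as we have not had access to the proofs in the journal version (Jacquillat and Vaze, 2018).

### 1.2. Exchange Arguments in Resource Allocation

Transferring one unit from a more burdened agent to a less burdened one is a classical way to improve an allocation. Frank and Murota (2020) characterize the lexicographically minimal elements of an M-convex set by the absence of such improvements, and Jacquillat and Vaze use unit transfers within their auxiliary problem. Choosing an optimum closest to a given solution and then exchanging towards that solution is a standard device in matroid theory and discrete convex analysis (see Murota, 2003). A conclusion analogous to ours holds for matroid rank valuations, under which leximin allocations maximize total utility (Benabbou et al., 2020).

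We borrow the transfer and the closest-optimum device, but none of these results. In particular, we need no matroid structure.

### 1.3. Contributions

All results concern the model of Section 2, with equal valuations and no connections.

- **A direct proof for proportional schedules.** We compare an equitable schedule with the nearest efficient one and show that a single swap would improve one of the two. No auxiliary problem is solved, and no sequence of airlines or divisibility argument is needed.
- **A short proof for local overloads.** Here we follow the plan of Jacquillat and Vaze and verify feasibility explicitly. We include this case so that their whole theorem is covered.
- **The scope of the theorem.** Under either condition, with moves of at most one period, every equitable schedule is efficient. The original statements assert that some schedule is both. We also show that the one-period limit cannot be dropped for proportional schedules.

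### 1.4. Outline

Section 2 sets up the model. Section 3 contains the two proofs and the counterexample. Section 4 concludes.

## 2. Model of Scheduling Interventions

### 2.1. Formulation

**Inputs.**

- $\mathcal T=\{1,\dots,T\}$: the time periods.
- $\mathcal F$: a finite set of flights, partitioned into nonempty sets $\mathcal F_a$, one for each airline $a\in\mathcal A$.
- $\mathcal D_t$: the flights requested in period $t$. These sets also partition $\mathcal F$.
- $\hat\lambda_t$: the capacity of period $t$, a nonnegative integer.

We set $\mathcal D_0=\mathcal D_{T+1}=\emptyset$ and $\hat\lambda_0=\hat\lambda_{T+1}=0$, and write $x^+=\max(x,0)$.

**Variables and constraints.** A *schedule* is a vector $u\in\{-1,0,1\}^{\mathcal F}$. It places flight $i\in\mathcal D_t$ in period $t+u_i$, and it *displaces* $i$ if $u_i\ne0$. It is *feasible* if it places at most $\hat\lambda_t$ flights in each period $t=0,\dots,T+1$. This is the feasible set of Jacquillat and Vaze (2015, Section 4.1), whose additional binary variables $w_{it}$ only record the period in which each flight is placed.

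**Objectives.** The displacement of airline $a$, its disutility, and the total displacement are

$$
U_a(u)=\sum_{i\in\mathcal F_a}|u_i|,\qquad
\sigma_a(u)=\frac{U_a(u)}{|\mathcal F_a|},\qquad
\Delta(u)=\sum_{a\in\mathcal A}U_a(u).
$$

The two problems, both over feasible schedules, are

$$
\text{(EFF)}\quad \min\ \Delta(u),
\qquad\qquad
\text{(EQ)}\quad \operatorname{lex\,min}\ \big(\sigma_a(u)\big)_{a\in\mathcal A}.
$$

In (EQ), vectors are sorted in non-increasing order and then compared lexicographically. A solution of (EFF) is called *efficient*, and a solution of (EQ) *equitable*. There are finitely many schedules, so both problems have solutions whenever a feasible schedule exists.

### 2.2. Elementary Properties

**(I)** *Permuting the values $u_i$ among the flights of one set $\mathcal D_t$ preserves feasibility and $\Delta$.*

Indeed, it changes neither the number of flights placed in any period nor the number displaced.

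**(L)** *If $u$ is equitable and $v$ is feasible with $\sigma(v)\neq\sigma(u)$, then $\max_{c\in S}\sigma_c(v)\ge\max_{c\in S}\sigma_c(u)$, where $S=\{c:\sigma_c(v)\ne\sigma_c(u)\}$.*

Otherwise, let $m=\max_{c\in S}\sigma_c(u)$. The two vectors have the same entries above $m$, and $\sigma(v)$ has fewer entries equal to $m$. So $\sigma(v)$ is lexicographically smaller, a contradiction. As a special case, equitable schedules are Pareto optimal:

**(P)** *If $u$ is equitable, $v$ is feasible, and $U_c(v)\le U_c(u)$ for all $c$, then $U_c(v)=U_c(u)$ for all $c$.*

## 3. Joint Optimization of Efficiency and Equity

### 3.1. Two Cases without a Trade-off

Proposition 1 treats local overloads. In this case each period can shed exactly its excess, and we are free to choose which flights make up that excess.

**Proposition 1.** *Suppose that $\sum_{s=t-1}^{t+1}|\mathcal D_s|\le\sum_{s=t-1}^{t+1}\hat\lambda_s$ for all $t\in\mathcal T$. Then a feasible schedule exists, and every equitable schedule is efficient. In particular, some schedule solves both (EFF) and (EQ).*

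**Proof.** Let $e_t=(|\mathcal D_t|-\hat\lambda_t)^+$ be the excess of period $t$ and $r_t=(\hat\lambda_t-|\mathcal D_t|)^+$ its spare room. At most one of the two is positive, and the hypothesis reads

$$
e_{t-1}+e_t+e_{t+1}\le r_{t-1}+r_t+r_{t+1}\qquad\forall t\in\mathcal T. \tag{1}
$$

If $e_t>0$, then (1) gives $e_t\le r_{t-1}+r_{t+1}$. So there is a schedule $v$ that displaces exactly $e_t$ flights of each $\mathcal D_t$, sending at most $r_{t-1}$ of them to period $t-1$ and at most $r_{t+1}$ to period $t+1$.

To check feasibility, we show that each period $t$ receives at most $r_t$ flights. This is immediate if at most one neighbor sends it flights. If both do, then $r_{t-1}=r_{t+1}=0$, and by (1) it receives at most $e_{t-1}+e_{t+1}\le r_t$. Period $t$ thus ends with at most $|\mathcal D_t|-e_t+r_t=\hat\lambda_t$ flights.

Every feasible schedule displaces at least $e_t$ flights of each $\mathcal D_t$. Hence $v$ is efficient. Moreover, given an equitable $u$, we can use (I) to arrange that $v$ displaces only flights that $u$ also displaces. Then (P) gives $\Delta(u)=\Delta(v)$. ∎

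Proposition 2, the main result, treats proportional schedules. The idea is that a more burdened airline can always pass one displacement to a less burdened one.

**Proposition 2.** *Suppose that a feasible schedule exists, and that there are integers $(\alpha_a)_{a\in\mathcal A}$ and $(\beta_t)_{t\in\mathcal T}$ with $|\mathcal D_t\cap\mathcal F_a|=\alpha_a\beta_t$ for all $a$ and $t$. Then every equitable schedule is efficient. In particular, some schedule solves both (EFF) and (EQ).*

**Proof.** *Step 1. If $z$ is feasible and $\sigma_a(z)>\sigma_b(z)$, then a swap of two entries of $z$ lowers $U_a$ by one and raises $U_b$ by one, keeping feasibility and all other $U_c$.* We call this a *transfer from $a$ to $b$*.

Every airline requests the same fraction $p_t=\beta_t/\sum_s\beta_s$ of its flights in period $t$. Let $m_{ct}$ be the number of flights in $\mathcal D_t\cap\mathcal F_c$ that $z$ displaces. Since $\sigma_c(z)=\sum_t m_{ct}/|\mathcal F_c|$, some period $t$ satisfies

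$$
0\le\frac{m_{bt}}{|\mathcal F_b|}<\frac{m_{at}}{|\mathcal F_a|}\le p_t .
$$

Thus $\mathcal D_t$ contains a displaced flight of $a$ and an undisplaced flight of $b$. Swap their entries and apply (I).

*Step 2.* Suppose that $u$ is equitable but not efficient. Among the efficient schedules, choose $v$ to minimize $\sum_c|U_c(v)-U_c(u)|$. Since $\Delta(v)<\Delta(u)$, some airline $a$ has $U_a(v)<U_a(u)$. By (P), some airline $b$ then has $U_b(v)>U_b(u)$.

If $\sigma_b(v)>\sigma_a(v)$, a transfer from $b$ to $a$ in $v$ gives an efficient schedule for which the minimized sum is smaller by two. This is impossible, so

$$
\frac{U_b(u)+1}{|\mathcal F_b|}\ \le\ \sigma_b(v)\ \le\ \sigma_a(v)\ <\ \sigma_a(u). \tag{2}
$$

In particular $\sigma_a(u)>\sigma_b(u)$, so we can transfer from $a$ to $b$ in $u$. Only the disutilities of $a$ and $b$ change, and by (2) both end strictly below $\sigma_a(u)$. This contradicts (L). ∎

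The proof of Proposition 2 uses the capacity constraints only through (I). It therefore holds unchanged under any other constraints that depend only on the numbers of flights placed in the periods.

### 3.2. A Trade-off under Larger Displacements

Both problems of Jacquillat and Vaze impose $|u_i|\le1$. We now show that Proposition 2 fails under the bound $|u_i|\le2$, even when 2 is the smallest bound that admits a feasible schedule.

Take eight periods and three airlines, with the following requests and capacities. All flights must stay within these eight periods.

| Period $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Flights requested by each airline | 1 | 0 | 0 | 0 | 1 | 1 | 1 | 0 |
| Capacity $\hat\lambda_t$ | 0 | 0 | 4 | 0 | 2 | 3 | 3 | 1 |

The three flights of period 1 must move to period 3, at a cost of 2 to each airline. For the other nine flights there are two possibilities.

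- One of them takes the remaining place in period 3. It must come from period 5, at a cost of 2, and no further move is needed.
- None of them does. They then fill periods 5 to 8 exactly, so the sum of their period indices rises from 54 to 57, at a cost of at least 3.

Hence, in every efficient schedule, $(U_a)_{a\in\mathcal A}$ is a permutation of $(4,2,2)$. However, assigning the moves $5\to6$, $6\to7$ and $7\to8$ to three different airlines gives a feasible schedule with displacements $(3,3,3)$. Each airline has four flights, so this schedule has a smaller maximum disutility. No efficient schedule is equitable.

## 4. Conclusion

We have reproved both joint optimality results of Jacquillat and Vaze under their original assumptions: equal valuations, no connections, and moves of at most one period. For proportional schedules, the reason is that a displacement can always be passed from a more burdened airline to a less burdened one. If an equitable schedule were inefficient, one such transfer would either make it more equitable or bring the nearest efficient schedule closer to it. It would be of interest to bound the efficiency loss when the airlines' schedules are only approximately proportional.
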